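\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
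\newcommand{\tres}{t_{\mathrm{res}}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{center}
{\Large\bf Finite-time arrival of optimal states and thermal resonance\\[2mm]
in a nonisothermal tumor growth model of Caginalp type}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We ask whether an optimal thermal therapy brings a tumor exactly onto its target, and when. We consider the possibly viscous Cahn--Hilliard model of Cavalleri, Colli and Rocca in two and three dimensions, with smooth nonlinearities, box constraints, quadratic tracking of the phase variable and no control cost. The answer is governed by the Neumann operator $-\Lambda\Delta-\lambda_E\hh(\phi^\circ(t))$, where $\phi^\circ$ is a reference evolution generated by a control that stays away from the bounds. If this operator is always invertible, then, for all initial data and regular targets close to the reference, every optimal phase variable equals the target after a short time. In general, the worst-case arrival time is at least the last instant at which the operator has a kernel. If nutrient uptake does not depend on temperature, it converges to this instant as the perturbations shrink. For a nonresonant stationary target, a positive nutrient supply rate and sufficiently wide bounds, we treat initial data of any size: either the optimal cost diverges with the horizon, or the target is reached at a time independent of the horizon.

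\vskip3mm
\noindent{\bf Key words:} tumor growth model, Cahn--Hilliard system, hyperthermia, optimal control, singular arc, exact turnpike, resonance.

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 35Q93, 35K35, 35Q92, 92C50.
\end{abstract}

\section{Introduction}

This paper concerns the optimal states of a tumor growth model with thermal therapy, which Cavalleri, Colli and Rocca proposed in \cite{CCR25} and studied as a control system in \cite{CCR26}. The tissue occupies a smooth bounded domain $\Omega\subset\RR^d$, $d=2,3$, and the treatment lasts for a time $T>0$. The unknowns are:
\begin{itemize}
\item the relative temperature $\theta$;
\item the phase variable $\phi$, close to $1$ in the tumor and to $-1$ in healthy tissue, and its chemical potential $\mu$;
\item the nutrient concentration $\sigma$.
\end{itemize}
Given a heat source $u$, they solve
\begin{subequations}\label{eq:system}
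\begin{align}
&\partial_t(\theta+\ell\phi)-\Delta\theta=u,\\
&\partial_t\phi-\Delta\mu=(\lambda_P\sigma-\lambda_A-\lambda_E\theta)\hh(\phi),\label{eq:mass}\\
&\mu=\tau\partial_t\phi-\Delta\phi+f(\phi)-\chi\sigma-\Lambda\theta,\label{eq:mu}\\
&\partial_t\sigma-\Delta(\sigma-\chi\phi)=-\lambda_C\sigma\hh(\phi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma\kk(\theta)
\end{align}
\end{subequations}
in $Q=\Omega\times(0,T)$, with homogeneous Neumann conditions for all four unknowns. We call $y=(\theta,\phi,\sigma)$ the state and prescribe $y(0)=y_0$. Here $f$ is the derivative of a double-well potential and $\tau\ge0$ is a viscosity. The function $\hh$ localises growth and death to the tumor, $\lambda_E$ is the rate of thermal killing, and $\lambda_D\kk(\theta)$ is a temperature-dependent uptake rate.

\paragraph{The control problem.} We minimise
\begin{equation}\label{eq:cost}
J(u)=\frac12\int_Q|\phi-\phi_Q|^2+\frac b2\int_Q|u|^2
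\end{equation}
over $\Uad=\{u\in L^\infty(Q):u_{\min}\le u\le u_{\max}\text{ a.e.}\}$. This is the problem of \cite{CCR26} with $b_1=b_2=b_4=0$, $b_3=1$ and $b_5=b$. Our main case is $b=0$, in which only the bounds limit the therapy. If $\phi(0)\neq\phi_Q(0)$, some tracking error is unavoidable. We ask whether an optimal control ever removes it completely, that is, whether its \emph{arrival time}
\[
T^*(u)=\min\{t\in[0,T]:\ \phi=\phi_Q\text{ a.e. in }\Omega\times(t,T)\}
\]
is smaller than $T$. This is not evident, since a quadratic cost gives almost no weight to small errors and the control reaches $\phi$ only through a heat equation.

Temperature acts on the tumor in two ways: it drives a flux through \eqref{eq:mu}, and it kills cells through \eqref{eq:mass}. The two contributions add up to
\begin{equation}\label{eq:helm}
\cH_\phi\theta:=-\Lambda\Delta\theta-\lambda_E\hh(\phi)\theta ,
\end{equation}
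and they can cancel. Fix a reference state $y^\circ$ whose control stays at a positive distance from both bounds. We call $t$ \emph{resonant} if $\cH_{\phi^\circ(t)}$, with Neumann conditions, has a nontrivial kernel. Let $\tres$ be the last resonant time, or $0$ if there is none. For smooth nonlinearities and $b=0$ we prove the following.
\begin{enumerate}[(a)]
\item Let $\tres<t_0<T$. If $y_0$ is close to $y^\circ(0)$, and $\phi_Q-\phi^\circ$ is regular in space and small in a $C^2$ norm in time, then $T^*(u)\le t_0$ for every optimal control (Theorem~\ref{thm:arrival}). If resonant times exist and $\lambda_D>0$, we also need the distance from the bounds to be large enough. For small $b>0$, the squared $L^2$ error after $t_0$ is $O(b)$.
\item The threshold $\tres$ cannot be lowered (Theorem~\ref{thm:obstruction}). If $\lambda_D=0$, or if there is no resonant time, the worst-case arrival time therefore converges to $\tres$ as the perturbations shrink (Corollary~\ref{cor:limit}).
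\item Suppose that the reference is a nonresonant equilibrium, $\phi_Q=\phi^\circ$, $\lambda_B>0$, and that the bounds are wide enough if $\lambda_D>0$. Then, for every regular initial datum, either the optimal cost tends to infinity with $T$, or the arrival times of all optimal controls are bounded independently of $T$ (Theorem~\ref{thm:global}).
\end{enumerate}

To prove (a), we invert \eqref{eq:helm} and reduce the system to one equation of second order in time for the tracking error. The nutrient and the remaining nonlinear terms form a uniformly small remainder. Testing this equation by the adjoint temperature yields a superlinear inequality for the tail of an energy, which must then vanish.

\paragraph{Related literature.} Existence of optimal controls and first-order conditions for \eqref{eq:system} are due to \cite{CCR26}; for isothermal models see, e.g., \cite{CGRS17,GLR18,CRW21}. In \cite{CGMR19} a tumor phase is brought to a target in finite time by a sliding mode feedback, which acts in the Cahn--Hilliard subsystem itself and is not derived from an optimisation. For quadratic costs with a control term, turnpike theory gives exponential closeness to a steady optimum \cite{PZ13,Pig20}.

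The closest result we know is the finite-time turnpike theorem of Gugat, Schuster and Zuazua \cite{GSZ20}. It concerns linear systems with an exact controllability property, and it obtains exact arrival from a nondifferentiable tracking term that acts as an exact penalty. Here the cost is differentiable and the system is nonlinear and parabolic. We are not aware of an earlier exact arrival theorem in such a setting, or of a study of the resonances of \eqref{eq:helm}. Result (a) also gives an open set of data for which no optimal control is bang-bang, so that the second-order theory for bang-bang controls in \cite{CWW17} does not apply to them.

In finite dimensions, exact turnpikes along singular arcs are well known \cite{FG20}. For spatially constant states and controls, our problem resembles Fuller's problem, whose solutions arrive in finite time after infinitely many switchings \cite{Ful63,BM85,ZB94}. See \cite{LS09} for such behaviour in ODE tumor models, and \cite{ZM08,Chr25} for accumulating switchings in distributed problems. We do not study switchings here.

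Three ideas in our proofs are borrowed. Combining cut-off functions with interpolation against an $L^1$ term comes from the energy method for free boundaries \cite{Ber84,ADS02}. Absorbing bounded terms into the available control range comes from sliding mode control. The motion with prescribed $\phi$ is the zero dynamics of nonlinear control theory \cite{Isi95}.

\paragraph{Plan of the paper.} Sections~\ref{sec:notation} and~\ref{sec:hyp} contain the notation and the assumptions. Section~\ref{sec:ocp} recalls the results of \cite{CCR25,CCR26} and establishes further regularity. The central estimate is proved in Section~\ref{sec:core}. Results (a) and (b) follow in Section~\ref{sec:arrival}, and (c) in Section~\ref{sec:global}.

\section{Notation and preliminaries}\label{sec:notation}

We set
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad Y=W^{1,4}(\Omega),\quad W=\{v\in H^2(\Omega):\partial_\nu v=0\}.
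\]
The inner product of $H$ is $(\cdot,\cdot)$, the norm of $L^\infty(\Omega)$ is $\norm{\cdot}_\infty$, and $\overline v$ is the mean of $v$ over $\Omega$. Since $d\le3$, both $W$ and $Y$ are algebras and $W\subset Y\subset C^0(\overline\Omega)$. Let $A=-\Delta$ with domain $W$, extended by duality when necessary, and let $W_j=D(A^j)$. We use the operators
\[
\cM=1+\tau A,\quad \cD=\partial_t+A,\quad \cD^*=-\partial_t+A,\quad \cP=\cM\partial_t+A^2,\quad \cP^*=-\cM\partial_t+A^2 .
\]
For a bounded interval $I$ we put $\cW_m(I)=W^{1,m}(I;H)\cap L^m(I;W)$. We write $Q_t=\Omega\times(t,T)$, and $\norm{\cdot}_t$ for the norm of $L^2(Q_t)$. Three standard facts will be used.
\begin{enumerate}[(F1)]
\item Let $B\ge0$ be self-adjoint in a Hilbert space $X$, and let $2\le m<\infty$. If $v\in L^2(s,T;X)$ is a weak solution of $\partial_tv+Bv=g\in L^m(s,T;X)$ and $s'>s$, then the norm of $v$ in $W^{1,m}(s',T;X)\cap L^m(s',T;D(B))$ is at most $C(\norm{v}_{L^2(s,T;X)}+\norm{g}_{L^m(s,T;X)})$. This is maximal regularity \cite{dS64}, applied with a cut-off first for the exponent $2$ and then for $m$.
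\item If $m>16$, then $W^{1,m}(I;W^*)\cap L^m(I;W)$, and hence $\cW_m(I)$, embeds compactly into $C^0(\overline I;Y)$. Indeed, its trace space \cite[Section~III.4.10]{Ama95} lies in $H^r(\Omega)$ for some $r>7/4$, and Ascoli's theorem applies.
\item The functions of $\cW_2(t,T)$ that vanish at $T$ embed into $C^0([t,T];V)\cap L^4(t,T;L^\infty(\Omega))$, with a constant independent of $t$. The second embedding follows from Agmon's inequality.
\end{enumerate}
For $v\in\cW_2(I)$ we define the function of time $[v]=\norm{v}_Y+\norm{\cD v}_H$. Since $\cD(vw)=v\cD w+w\cD v-2\nabla v\cdot\nabla w$, we have
\begin{equation}\label{eq:algebra}
[vw]\le C[v][w]\quad\text{a.e. in }I .
\end{equation}
The value of $C$ may vary from one formula to the next.

\section{Hypotheses}\label{sec:hyp}

The following assumptions hold throughout. The first four are those of \cite{CCR26}, with smooth nonlinearities and bounded $\sigma_B$.
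\begin{enumerate}[(H1)]
\item The constants $\ell,\Lambda,\chi$ are positive, and $\tau,\lambda_P,\lambda_A,\lambda_E,\lambda_C,\lambda_B,\lambda_D$ are nonnegative. Moreover, $\sigma_B,u_{\min},u_{\max}\in L^\infty(Q)$, $\phi_Q\in L^2(Q)$ and $b\ge0$.
\item The functions $\hh,\kk\in C^\infty(\RR)$ are nonnegative, bounded and Lipschitz continuous.
\item We have $f=\widehat\beta'+\widehat\pi'$ with $\widehat\beta,\widehat\pi\in C^\infty(\RR)$, where $\widehat\beta\ge0$ is convex, $|\widehat\beta'|\le C(\widehat\beta+1)$ and $|\widehat\pi''|\le C$. In particular, $f'\ge-C$.
\item Initial data belong to $\cV=(V\cap L^\infty(\Omega))\times(W\cap H^3(\Omega))\times V$.
\item The reference $y^\circ=(\theta^\circ,\phi^\circ,\sigma^\circ)$ is the state with initial datum $y_0^\circ\in\cV$ and control $u^\circ$, where, for some constant $\kappa>0$,
\[
u_{\min}+\kappa\le u^\circ\le u_{\max}-\kappa\quad\text{a.e. in }Q .
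\]
\end{enumerate}
The operator $\cH_\phi=\Lambda A-\lambda_E\hh(\phi)$ is self-adjoint with domain $W$ and has compact resolvent. Since $\phi^\circ\in C^0(\overline Q)$ by Theorem~\ref{thm:known}, the eigenvalues of $\cH_{\phi^\circ(t)}$ are continuous in $t$. Thus
\[
\cR=\{t\in[0,T]:\ker\cH_{\phi^\circ(t)}\ne\{0\}\}
\]
is closed, and $\tres=\max(\cR\cup\{0\})$ is well defined.

\begin{remark}\label{rem:res}
Let $\gamma_1$ be the first positive eigenvalue of $A$. If $\lambda_E\sup\hh<\Lambda\gamma_1$ and $\lambda_E\hh(\phi^\circ(t))\not\equiv0$ for every $t$, then $\cR=\emptyset$. Indeed, by the min-max principle, the first eigenvalue of $\cH_{\phi^\circ(t)}$ is negative and the second is positive.

On the other hand, shrinking a large tumor to a small one forces a resonance. Let $\lambda_E>0$. If $\hh(\phi^\circ(0))\ge1$ on two disjoint balls of radius larger than $\pi\sqrt{\Lambda/\lambda_E}$, the second eigenvalue is negative at $t=0$. If $\norm{\hh(\phi^\circ(T))}_H$ is small, it is positive at $t=T$. It then vanishes in between.

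For a spatially constant reference, $t\in\cR$ exactly when $\lambda_E\hh(\phi^\circ(t))/\Lambda$ is an eigenvalue of $A$. In particular, a tumor-free state, where $\hh(\phi^\circ)\equiv0$, is resonant.
\end{remark}

\section{The optimal control problem}\label{sec:ocp}

Put $S(y)=\lambda_P\sigma-\lambda_A-\lambda_E\theta$, $F=S(y)\hh(\phi)$ and $G=-\lambda_C\sigma\hh(\phi)+\lambda_B(\sigma_B-\sigma)-\lambda_D\sigma\kk(\theta)$. Subscripts on $F$ and $G$ denote partial derivatives. Eliminating $\mu$, we write \eqref{eq:system} as
\begin{equation}\label{eq:state}
\cD\theta=u-\ell\partial_t\phi,\qquad \cP\phi=A(\Lambda\theta+\chi\sigma-f(\phi))+F,\qquad \cD\sigma=\chi A\phi+G .
\end{equation}
We rely on \cite[Theorems 3.5, 3.6, 3.8]{CCR25} and \cite[Theorems 4.1, 4.2, 7.2, 7.3]{CCR26}, in the following form.

\begin{thm}\label{thm:known}
For $y_0\in\cV$ and $u\in L^\infty(Q)$, system \eqref{eq:system} has a unique strong solution, with
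\begin{gather*}
\theta\in\cW_2(0,T)\cap L^\infty(Q),\qquad \sigma\in\cW_2(0,T),\qquad \mu\in L^\infty(0,T;V)\cap L^2(0,T;W),\\
\phi\in W^{1,\infty}(0,T;V^*)\cap H^1(0,T;V)\cap L^\infty(0,T;W).
\end{gather*}
These norms are bounded when $(y_0,u)$ ranges in a bounded subset of $\cV\times L^\infty(Q)$. The cost \eqref{eq:cost} has a minimiser in $\Uad$. For every minimiser $u$, with state $y$ and error $\psi=\phi-\phi_Q$, there are $z,r\in\cW_2(0,T)$ and $p\in L^2(0,T;W)$ with $\cM p\in H^1(0,T;V^*)$, all vanishing at $T$, such that
\begin{subequations}\label{eq:adj}
\begin{align}
\cD^*z&=\cH_\phi p+G_\theta r,\label{eq:z}\\
\cP^*p&=\psi+\ell\partial_tz+\chi Ar-f'(\phi)Ap+F_\phi p+G_\phi r,\label{eq:p}\\
\cD^*r&=\chi Ap+F_\sigma p+G_\sigma r\label{eq:r}
\end{align}
\end{subequations}
in the weak sense, and
\begin{equation}\label{eq:vi}
\int_Q(z+bu)(v-u)\ge0\quad\text{for all }v\in\Uad .
\end{equation}
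\end{thm}

We have eliminated the adjoint variable $q=Ap$ of \cite{CCR26}. That paper assumes $b>0$, but the proofs of the quoted results do not use this. The compactness argument in the proof of \cite[Theorem~4.2]{CCR26} also gives the following property.
\begin{enumerate}[(C)]
\item[(C)] If $y_{0,n}$ is bounded in $\cV$ and $u_n\in\Uad$, then along a subsequence the data and the controls converge weakly-$*$, and the states converge in $C^0([0,T];H)^3$ to the state associated with the limits.
\end{enumerate}

We need more regularity for positive times. For Section~\ref{sec:global} it matters that the bounds do not involve the initial datum.

\begin{lemma}\label{lem:smooth}
Let $y$ be a state with $\norm{u}_{L^\infty(Q)}+\norm{y}_{L^2(Q)}\le M$. Let $I=(t_1,T)$ with $t_1>0$, and let $2\le m<\infty$. Then $\theta,\sigma,\phi,A\phi$ are bounded in $\cW_m(I)$, and $\partial_t\phi$ is bounded in $W^{1,m}(I;W^*)\cap L^m(I;W)$, by a constant depending only on $M,m,t_1,T$ and the coefficients. In particular, these five functions range in a compact subset of $C^0(\overline I;Y)$.
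\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded on $(s,T)$ for every $s>0$, with a constant that may depend on $s$.

\smallskip\noindent\textbf{First estimate.} We test the second equation of \eqref{eq:state} by $\phi$. Since $f'\ge-C$ and $|F|\le C(1+|y|)$,
\[
\ddt(\cM\phi,\phi)+\norm{A\phi}_H^2\le C(1+\norm{y}_H^2).
\]
We multiply by $t^2$ and use $2t(\cM\phi,\phi)\le\frac12t^2\norm{A\phi}_H^2+C\norm{\phi}_H^2$. It follows that $\phi$ is bounded in $L^\infty(H)\cap L^2(W)$. The enthalpy $w=\theta+\ell\phi$ and the nutrient satisfy
\begin{equation}\label{eq:enthalpy}
\cD w=u+\ell A\phi,\qquad \cD\sigma=\chi A\phi+G,\qquad |G|\le C(1+|\sigma|).
\end{equation}
By (F1), both are bounded in $\cW_2\subset L^\infty(V)$. Hence $F$ is bounded in $L^\infty(H)$.

\smallskip\noindent\textbf{Second estimate.} Let $\omega=\Lambda w+\chi\sigma$, $v=\partial_t\phi$ and
\[
\mathcal E=\int_\Omega\Big(\tfrac12|\nabla\phi|^2+\widehat\beta(\phi)+\widehat\pi(\phi)+\tfrac{\Lambda\ell}2\phi^2-\omega\phi\Big).
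\]
The integrals of the last three terms are bounded. Testing \eqref{eq:mass} by $\mu$ gives
\[
\ddt\mathcal E+\norm{\nabla\mu}_H^2+\tau\norm{v}_H^2=(F,\mu)-(\partial_t\omega,\phi).
\]
The mean $\overline v=\overline F$ is bounded, so (H3) gives $|\overline\mu|\le C(1+\int_\Omega\widehat\beta(\phi))$. We apply the Poincar\'e inequality and then Gronwall's lemma, starting from a time at which $\phi$ is bounded in $W$. This bounds $\phi$ in $L^\infty(V)$, $f(\phi)$ in $L^\infty(L^1(\Omega))$, $\overline\mu$ in $L^\infty$, $\nabla\mu$ and $\tau^{1/2}v$ in $L^2(H)$, and consequently $v$ in $L^2(V^*)$.

\smallskip\noindent\textbf{Third estimate.} Differentiation in time yields
\begin{equation}\label{eq:v}
\cP v=A\big(\partial_t\omega-(f'(\phi)+\Lambda\ell)v\big)+\partial_tF .
\end{equation}
As $S(y)$ is bounded in $L^\infty(V)$, we have $\norm{\partial_tF}_{V^*}\le C(\norm{\partial_tw}_H+\norm{\partial_t\sigma}_H+\norm{v}_H)$. Let $v_0=v-\overline v$, and let $v_1$ be the solution of $Av_1=v_0$ with zero mean. We may test \eqref{eq:v} by $v_1$, because $v\in L^2(0,T;V)$ by Theorem~\ref{thm:known}. Observe that
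\[
-(f'(\phi)v,v_0)\le C\norm{v}_H^2+\ddt\Big(\overline v\int_\Omega f(\phi)\Big)-\overline{\partial_tF}\int_\Omega f(\phi).
\]
We therefore obtain
\[
\ddt\Big(\tfrac12\norm{\nabla v_1}_H^2+\tfrac\tau2\norm{v_0}_H^2-\overline v\int_\Omega f(\phi)\Big)+\norm{\nabla v}_H^2\le C\big(1+\norm{v_0}_H^2+\norm{\partial_tw}_H^2+\norm{\partial_t\sigma}_H^2\big).
\]
The differentiated quantity is bounded in $L^1$ by the second estimate, and $\norm{v_0}_H^2\le\norm{\nabla v}_H\norm{\nabla v_1}_H$. Integrating from a suitable time, we bound $v$ in $L^\infty(V^*)\cap L^2(V)$ and $\tau v$ in $L^\infty(H)$. Then \eqref{eq:mass} bounds $\mu$ in $L^\infty(V)$, and testing \eqref{eq:mu} by $A\phi$ bounds $\phi$ in $L^\infty(W)$.

\smallskip\noindent\textbf{Fourth estimate.} By \eqref{eq:enthalpy} and (F1), $w$ and $\sigma$ are now bounded in every $\cW_m$, so $y$ is bounded pointwise. The $W^*$ norm of the right-hand side of \eqref{eq:v} is thus at most $C(\norm{\partial_tw}_H+\norm{\partial_t\sigma}_H+\norm{v}_H)$. We apply $\cM^{-1}$ to \eqref{eq:v} and use (F1) with $B=\cM^{-1}A^2$. We take $X=W^*$ if $\tau=0$ and $X=H$ if $\tau>0$, so that $D(B)=W$ in both cases. The exponent $2$ bounds $v$ in $H^1(W^*)\cap L^2(W)\subset L^\infty(H)$. A second application bounds $v$ in $W^{1,m}(W^*)\cap L^m(W)$.

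Hence $\phi$ and $\theta=w-\ell\phi$ are bounded in $\cW_m$. Finally, \eqref{eq:mass} bounds $\mu$ in $L^\infty(W)$ and \eqref{eq:mu} bounds $A\phi$ in $L^m(W)$, while $\partial_tA\phi=Av$ is bounded in $L^m(H)$. Compactness follows from (F2).
\end{proof}

\begin{lemma}\label{lem:R}
In the setting of Lemma~\ref{lem:smooth}, suppose that $R(t)=\cH_{\phi(t)}^{-1}$ exists and $\norm{R(t)}_{\mathcal L(H)}\le M$ for all $t\in\overline I$. Then, for $v\in\cW_2(I)$,
\begin{align}
\norm{\cD(Rv)}_\infty&\le C[v]\quad\text{a.e. in }I,\label{eq:R1}\\
\norm{Rv}_{H^1(t,T;W)\cap L^2(t,T;W_2)}&\le C\norm{v}_{\cW_2(t,T)}\quad\text{for }t_1\le t<T.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
The coefficient $a=\lambda_E\hh(\phi)$ is bounded in $C^1(\overline I;L^\infty(\Omega))\cap L^\infty(I;W)$. We have $\Lambda AR=1+aR$ on $H$, $\Lambda RA=1+Ra$ on $W$, and $R'=R(\partial_ta)R$. Hence $R$ and $R'$ are bounded from $H$ to $W$, and $R$ is bounded from $W$ to $W_2$. This gives \eqref{eq:R2}. The identity $\cD(Rv)=R\cD v+R'v+\Lambda^{-1}(aR-Ra)v$ gives \eqref{eq:R1}.
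\end{proof}

We shall often compare two states $y$ and $y^\bullet$. A tilde then denotes a difference, for instance $\wt\theta=\theta-\theta^\bullet$ and $\wt f=f(\phi)-f(\phi^\bullet)$. With $\lambda_*=\lambda_P+\lambda_E\chi/\Lambda$, the equations for the phase variables give
\begin{equation}\label{eq:diff}
\cP\wt\phi=\cH_{\phi^\bullet}\Big(\wt\theta+\frac\chi\Lambda\wt\sigma\Big)+\lambda_*\hh(\phi^\bullet)\wt\sigma-A\wt f+S(y)\wt\hh .
\end{equation}
By symmetry, \eqref{eq:diff} also holds with $\cH_\phi$, $\hh(\phi)$, $S(y^\bullet)$ in place of $\cH_{\phi^\bullet}$, $\hh(\phi^\bullet)$, $S(y)$.

\section{The extinction of the tracking error}\label{sec:core}

We measure perturbations of the target in the space $\cT=C^2([0,T];W_3)$. Both arrival theorems rest on the next result.

\begin{prop}\label{prop:core}
Let $0<t_1<t_0<T$ and $\kappa'>0$. Let $y^\bullet$ be a state with control $u^\bullet$, such that $\cH_{\phi^\bullet(t)}$ is invertible for $t\in[t_1,T]$ and
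\begin{equation}\label{eq:margin}
u_{\min}+\kappa'\le u^\bullet\le u_{\max}-\kappa'\quad\text{a.e. in }Q_{t_1}.
\end{equation}
Let $u_n$ be optimal for some initial datum in $\cV$, a weight $b_n\ge0$ and the target $\phi^\bullet+\rho_n$. Assume that $\rho_n\to0$ in $\cT$ and that the states $y_n$ converge to $y^\bullet$ in $L^2(Q)^3$. Then there is $C$ such that, for all large $n$,
\[
\norm{\phi_n-\phi^\bullet-\rho_n}_{t_0}^2\le Cb_n .
\]
If $n$ is large and $b_n=0$, then also $|u_n-u^\bullet|\le\kappa'/2$ a.e. in $Q_{t_0}$.
\end{prop}

\begin{proof}
We omit the index $n$ and put $I=(t_1,T)$ and $\psi=\wt\phi-\rho$. Constants are independent of $n$ and of $t\in[t_1,T)$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:conv}
\wt\theta,\ \wt\sigma,\ \wt\phi,\ \partial_t\wt\phi,\ A\wt\phi\ \longrightarrow\ 0\quad\text{in }C^0(\overline I;Y).
\end{equation}
By elliptic regularity, $\nabla\wt\phi\to0$ uniformly in $Q_{t_1}$. For large $n$, the inverse $R=\cH_\phi^{-1}$ exists and is uniformly bounded on $\overline I$, so Lemma~\ref{lem:R} applies.

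\smallskip\noindent\textbf{Rewriting the state system.} We use the symmetric form of \eqref{eq:diff} and write $\Lambda A\wt f=\cH_\phi\wt f+\lambda_E\hh(\phi)\wt f$. This gives
\[
\Psi:=R\cP\psi=\wt\theta+\Lambda^{-1}(\chi\wt\sigma-\wt f)+RN\in\cW_2(I),
\]
where
\[
N=\lambda_*\hh(\phi)\wt\sigma-\Lambda^{-1}\lambda_E\hh(\phi)\wt f+S(y^\bullet)\wt\hh-\cP\rho .
\]
By the first and third equations of \eqref{eq:state},
\begin{equation}\label{eq:normal}
\cD\Psi=u-u^\bullet+g,\qquad g=-\ell\partial_t\wt\phi+\Lambda^{-1}(\chi^2A\wt\phi+\chi\wt G-\cD\wt f)+\cD(RN).
\end{equation}

We claim that $g\to0$ in $L^\infty(Q_{t_1})$. We have $\cD f(\phi)=f'(\phi)\cD\phi-f''(\phi)|\nabla\phi|^2$, and likewise for $\hh$. Thus \eqref{eq:conv} shows that $\cD\wt f$, $\cD\wt\hh$, $\wt G$ and $\cD\wt\sigma$ tend to zero uniformly. Hence $[\wt\sigma]$, $[\wt f]$ and $[\wt\hh]$ tend to zero in $L^\infty(I)$, and so does $[\cP\rho]$. The functions $[\hh(\phi)]$ and $[S(y^\bullet)]$ are bounded, the latter by \eqref{eq:state}. By \eqref{eq:algebra}, $[N]\to0$ in $L^\infty(I)$, and \eqref{eq:R1} proves the claim. From now on, $n$ is so large that $|g|\le\kappa'/2$.

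By \eqref{eq:vi}, $u=u_{\min}$ where $z+bu>0$, and $u=u_{\max}$ where $z+bu<0$. Therefore \eqref{eq:margin} and \eqref{eq:normal} give $-(z+bu)\cD\Psi\ge\frac{\kappa'}2|z+bu|$. Since $u$ and $\cD\Psi$ are bounded,
\begin{equation}\label{eq:sign}
z\,\cD\Psi\le-\frac{\kappa'}2|z|+Cb\quad\text{a.e. in }Q_{t_1}.
\end{equation}

\smallskip\noindent\textbf{First estimate.} The coefficients in \eqref{eq:adj} are bounded on $Q_{t_1}$. Moreover, $G_\theta=-\lambda_D\sigma\kk'(\theta)$ is bounded in $\cW_4(I)\cap L^\infty(I;Y)$, so (F3) gives $\norm{G_\theta r}_{\cW_2(t,T)}\le C\norm{r}_{\cW_2(t,T)}$. Parabolic regularity, first in \eqref{eq:r} and then in \eqref{eq:z}, and comparison in \eqref{eq:p} yield
\begin{equation}\label{eq:lower}
\norm{r}_{\cW_2(t,T)}+\norm{G_\theta r}_{\cW_2(t,T)}+\norm{z}_{\cW_2(t,T)}+\norm{\cP^*p-\psi}_t\le C\norm{p}_{L^2(t,T;W)} .
\end{equation}
Expanding $p$ in eigenfunctions of $A$ and using $p(T)=0$, we find
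\[
\norm{\cM\partial_tp}_t^2+\norm{A^2p}_t^2+\norm{Ap(t)}_H^2\le\norm{\cP^*p}_t^2\le C\norm{\psi}_t^2+C\int_t^T\norm{p}_W^2 .
\]
Also $\norm{p(t)}_H^2\le T\norm{\partial_tp}_t^2$. Gronwall's lemma, applied backward in time, gives
\begin{equation}\label{eq:top}
\norm{\cM\partial_tp}_t+\norm{p}_{L^2(t,T;W_2)}\le C\norm{\psi}_t .
\end{equation}

\smallskip\noindent\textbf{Second estimate.} Define the nonincreasing function
\[
E(t)=\norm{\psi}_t^2+\norm{z}_{L^1(Q_t)} .
\]
By \eqref{eq:lower} and \eqref{eq:top}, $E(t_1)\to0$ as $n\to\infty$. Estimate \eqref{eq:top} bounds $\norm{p}_{L^2(t,T;W)}$ by $CE(t)^{1/2}$, and we now improve this exponent. Set
\[
p_1=R\cD^*z=p+R(G_\theta r),\qquad r_1=r-\frac\chi\Lambda z .
\]
Then $p_1(T)=0$ and $\norm{p_1}_{\cW_2(t,T)}\le C\norm{\psi}_t$. Since $R$ is self-adjoint,
\[
\norm{p_1}_t^2=\int_t^T(\cD^*z,Rp_1)=\big(z(t),R(t)p_1(t)\big)+\int_t^T\big(z,\cD(Rp_1)\big).
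\]
We have $\norm{z(t)}_H^2\le2\norm{z}_t\norm{\partial_tz}_t$ and $\norm{z}_{\cW_2(t,T)}\le C\norm{\psi}_t$. Hence
\[
\norm{p_1}_t^2\le C\norm{z}_t^{1/2}\norm{\psi}_t^{3/2}.
\]
In the equation for $r_1$ the terms containing $Ap$ cancel, so that
\[
\norm{\cD^*r_1}_H\le C(\norm{p}_H+\norm{r}_H)\le C(\norm{p_1}_H+\norm{r_1}_H+\norm{z}_H).
\]
Testing by $r_1$ and using Gronwall's lemma, we get $\norm{r_1}_t\le C(\norm{p_1}_t+\norm{z}_t)$. Consequently,
\[
\norm{p}_t\le C(\norm{p_1}_t+\norm{z}_t)\le C\norm{z}_t^{1/4}\norm{\psi}_t^{3/4}.
\]
By H\"older's inequality and (F3),
\[
\norm{z}_t\le\norm{z}_{L^1(Q_t)}^{1/3}\norm{z}_{L^4(Q_t)}^{2/3}\le CE(t)^{1/3}\norm{\psi}_t^{2/3}\le CE(t)^{2/3}.
\]
Thus $\norm{p}_t\le CE(t)^{13/24}$. The inequality $\norm{p}_W^2\le C\norm{p}_H\norm{p}_{W_2}$ and \eqref{eq:top} now give
\begin{equation}\label{eq:gain}
\norm{p}_{L^2(t,T;W)}\le CE(t)^{\frac12+\gamma},\qquad\gamma=\frac1{48}.
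\end{equation}

\smallskip\noindent\textbf{Third estimate.} Let $0<\delta<T-t$. Choose a smooth function $0\le\eta\le1$ of time that vanishes near $t$, equals $1$ on $[t+\delta,T]$ and satisfies $|\eta'|+|\eta''|\le C\delta^{-2}$. Put
\[
\Phi=R\cD^*(\eta z)=\eta p+R(\eta G_\theta r-\eta'z).
\]
Both $\eta z$ and $\Phi$ vanish at $t$ and at $T$. By \eqref{eq:R2} and \eqref{eq:top}, $\Phi\in L^2(t,T;W_2)$ and $\cM\Phi\in H^1(t,T;H)$. By Lemma~\ref{lem:smooth}, $\psi\in H^1(I;W)\cap L^2(I;W_2)$. We may therefore integrate by parts twice:
\[
\int_{Q_t}\eta z\,\cD\Psi=\int_{Q_t}\cD^*(\eta z)\,R\cP\psi=\int_{Q_t}\Phi\,\cP\psi=\int_{Q_t}\psi\,\cP^*\Phi .
\]
Moreover,
\[
\cP^*\Phi-\eta\psi=\eta(\cP^*p-\psi)-\eta'\cM p+\cP^*R(\eta G_\theta r-\eta'z).
\]
By \eqref{eq:R2} and \eqref{eq:lower}, the $L^2(Q_t)$ norm of the right-hand side is at most $C\delta^{-2}\norm{p}_{L^2(t,T;W)}$. Together with \eqref{eq:sign}, this shows that
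\[
\int_{Q_t}\eta\Big(\psi^2+\frac{\kappa'}2|z|\Big)\le C\delta^{-2}\norm{\psi}_t\norm{p}_{L^2(t,T;W)}+Cb .
\]
In view of \eqref{eq:gain}, we arrive at
\begin{equation}\label{eq:key}
E(t+\delta)\le C\delta^{-2}E(t)^{1+\gamma}+Cb .
\end{equation}

\smallskip\noindent\textbf{Iteration.} We conclude by the De Giorgi--Stampacchia argument. Let $E_j=E(t_0-2^{-j}(t_0-t_1))$. By \eqref{eq:key}, there is $C_1$ such that $E_{j+1}\le C_14^jE_j^{1+\gamma}+C_1b$. Put $q_0=4^{-1/\gamma}$ and take $n$ so large that $2C_1E_0^\gamma\le q_0$. We show by induction that
\[
E_j\le\max\{q_0^jE_0,\,2C_1b\}.
\]
If $E_j\le2C_1b$, the same bound holds for $E_{j+1}$ by monotonicity. If $E_j\le q_0^jE_0$, then $E_{j+1}\le\frac12q_0^{j+1}E_0+C_1b$, which also suffices. Letting $j\to\infty$ gives $E(t_0)\le2C_1b$.

If $b=0$, then $\psi$ and $\Psi$ vanish in $Q_{t_0}$, and \eqref{eq:normal} gives $|u-u^\bullet|=|g|\le\kappa'/2$ there.
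\end{proof}

\section{The arrival time}\label{sec:arrival}

In the rest of the paper, tildes denote differences with the reference $y^\circ$.

\subsection{Arrival after the last resonance}

To verify \eqref{eq:margin}, we must know which controls produce the same tumor as $u^\circ$. By \eqref{eq:state} and \eqref{eq:diff}, a triple $(\theta,\phi^\circ,\sigma)$ solves the state system with control $u$ if and only if
\begin{subequations}\label{eq:zero}
\begin{gather}
\cD\wt\sigma+\big(\lambda_B+\lambda_C\hh(\phi^\circ)+\lambda_D\kk(\theta)\big)\wt\sigma=\lambda_D\sigma^\circ\big(\kk(\theta^\circ)-\kk(\theta)\big),\label{eq:zero1}\\
\cH_{\phi^\circ}\Big(\wt\theta+\frac\chi\Lambda\wt\sigma\Big)=-\lambda_*\hh(\phi^\circ)\wt\sigma,\qquad u-u^\circ=\cD\wt\theta .\label{eq:zero2}
\end{gather}
\end{subequations}

\begin{lemma}\label{lem:zero}
Let $\tres<t_1<T$. There is $K\ge0$, independent of $u_{\min}$ and $u_{\max}$, such that every $u\in L^\infty(Q)$ whose state starts from $y_0^\circ$ and has $\phi=\phi^\circ$ satisfies $|u-u^\circ|\le K\lambda_D$ a.e. in $Q_{t_1}$. If $\cR=\emptyset$, one can take $K=0$.
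\end{lemma}

\begin{proof}
In this proof the constants depend only on $t_1$, $T$, the coefficients and the reference. Since $\kk$ is bounded, \eqref{eq:zero1} implies
\begin{equation}\label{eq:zeroH}
\ddt\norm{\wt\sigma}_H+\lambda_B\norm{\wt\sigma}_H\le C\lambda_D,\qquad \norm{\cD\wt\sigma}_H\le C(\norm{\wt\sigma}_H+\lambda_D).
\end{equation}
On $(t_1,T)$ the function $\sigma^\circ$ is bounded, so $\norm{\cD\wt\sigma}_\infty\le C(\norm{\wt\sigma}_Y+\lambda_D)$ there. On the same interval, \eqref{eq:zero2} reads
\begin{equation}\label{eq:slave}
\wt\theta=-\frac\chi\Lambda\wt\sigma-\lambda_*\cH_{\phi^\circ}^{-1}\big(\hh(\phi^\circ)\wt\sigma\big).
\end{equation}
We apply $\cD$ and use \eqref{eq:R1} and \eqref{eq:algebra}, obtaining
\begin{equation}\label{eq:zeroU}
\norm{u-u^\circ}_\infty\le C(\norm{\wt\sigma}_Y+\lambda_D)\quad\text{a.e. in }(t_1,T).
\end{equation}
Since $\wt\sigma(0)=0$, \eqref{eq:zeroH} bounds $\wt\sigma$ and $\cD\wt\sigma$ in $L^\infty(0,T;H)$ by $C\lambda_D$. By (F1) and (F2), $\norm{\wt\sigma}_Y\le C\lambda_D$ on $[t_1,T]$. This proves the first assertion.

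If $\cR=\emptyset$, then \eqref{eq:slave} holds on $(0,T)$, and $\norm{\wt\theta}_H\le C\norm{\wt\sigma}_H$. Now \eqref{eq:zero1} gives $\ddt\norm{\wt\sigma}_H^2\le C\norm{\sigma^\circ}_\infty\norm{\wt\sigma}_H^2$, with $\norm{\sigma^\circ}_\infty\in L^2(0,T)$. Hence $\wt\sigma=\wt\theta=0$ and $u=u^\circ$.
\end{proof}

Let $\mathcal N_\eps$ be the set of pairs $(y_0,\phi_Q)$ with $\norm{y_0-y_0^\circ}_\cV+\norm{\phi_Q-\phi^\circ}_\cT\le\eps$.

\begin{thm}[Exact arrival]\label{thm:arrival}
Assume {\rm(H1)--(H5)}. Let $\tres<t_0<T$, and let $K$ be given by Lemma~\ref{lem:zero} for $t_1=(\tres+t_0)/2$. Suppose that $\kappa>K\lambda_D$, which is no restriction if $\lambda_D=0$ or $\cR=\emptyset$. Then there are $\eps,C>0$ such that, for all $(y_0,\phi_Q)\in\mathcal N_\eps$ and $b\in[0,\eps]$, the state of every optimal control $u$ satisfies
\[
\int_{t_0}^T\!\!\int_\Omega|\phi-\phi_Q|^2\le Cb .
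\]
If $b=0$, then $\phi=\phi_Q$ and $u_{\min}<u<u_{\max}$ a.e. in $\Omega\times(t_0,T)$.
\end{thm}

\begin{proof}
Otherwise, for each $n$ the statement fails with $\eps=1/n$ and $C=n$, for some data and some optimal control $u_n$. Let $J_n$ be the corresponding cost. By (C) and uniqueness, $J_n(u^\circ)\to0$. Hence $J_n(u_n)\to0$, and $\phi_n\to\phi^\circ$ in $L^2(Q)$. By (C) again, a subsequence of the optimal states converges to a state $y^\bullet$ with initial datum $y_0^\circ$ and $\phi^\bullet=\phi^\circ$. By Lemma~\ref{lem:zero}, its control satisfies \eqref{eq:margin} with $\kappa'=\kappa-K\lambda_D$. Proposition~\ref{prop:core} then contradicts the choice of $u_n$.
\end{proof}

\begin{remark}
For $b=0$ and data as in the theorem, all optimal states have $\phi(T)=\phi_Q(T)$. Adding the terminal term $\frac{b_4}2\norm{\phi(T)-\phi_Q(T)}_H^2$ of \cite{CCR26} therefore does not change the set of minimisers, and the conclusion holds for every $b_4\ge0$.
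\end{remark}

\subsection{The obstruction at a resonance}

\begin{thm}\label{thm:obstruction}
Assume {\rm(H1)--(H5)}. Let $t_*\in(0,T]$ be resonant, $y_0=y_0^\circ$ and $b=0$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ and all sufficiently small $\delta>0$, there is a smooth $\rho$ with $\norm{\rho}_\cT\le\eps$ such that no admissible control gives $\phi=\phi^\circ+\rho$ on $[t_*-2\delta,t_*]$.
\item If $\lambda_D=0$, there is a smooth $\rho\in\cT$ such that, for every $\alpha\neq0$, no optimal control for the target $\phi_Q=\phi^\circ+\alpha\rho$ gives $\phi=\phi_Q$ on a nondegenerate time interval containing $t_*$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $0\ne e\in\ker\cH_{\phi^\circ(t_*)}$, and choose an eigenfunction $e_1$ of $A$ with $(\cM e_1,e)=1$. Fix $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=0$ and $\zeta'(0)=1$, and set
\[
\rho_\delta(t)=\delta^2\zeta\Big(\frac{t-t_*}\delta\Big)e_1 .
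\]
For $\delta\le1$ we have $\norm{\rho_\delta}_\cT\le C$ and $\norm{\rho_\delta}_{L^2(Q)}\le C\delta^{5/2}$. For $u\in\Uad$ define
\[
Z(t)=\Big(\wt\theta+\frac\chi\Lambda\wt\sigma,\ \cH_{\phi^\circ(t)}e\Big)+\lambda_*\big(\wt\sigma,\hh(\phi^\circ)e\big).
\]
We test \eqref{eq:diff} by $e$. By Lemma~\ref{lem:smooth}, all resulting terms are continuous for $t>0$. Hence
\begin{equation}\label{eq:Z}
Z(t)=(\partial_t\wt\phi(t),\cM e)\quad\text{at every }t>0\text{ with }\wt\phi(t)=0 .
\end{equation}

\smallskip\noindent\textbf{Proof of (i).} We claim that $Z$ is differentiable at $t_*$, uniformly with respect to $u\in\Uad$. By Lemma~\ref{lem:smooth}, the states are bounded and equicontinuous near $t_*$ with values in $Y$. Moreover, $\hh(\phi^\circ)$ is of class $C^1$ with values in $Y$ and continuous with values in $W$. The claim for the first term of $Z$ follows, because
\[
\cH_{\phi^\circ(t)}e=-\lambda_E\big(\hh(\phi^\circ(t))-\hh(\phi^\circ(t_*))\big)e
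\]
is of class $C^1$ and vanishes at $t_*$. For the second term, the derivatives
\[
\ddt\big(\wt\sigma,\hh(\phi^\circ)e\big)=\big(\wt\sigma,e\,\partial_t\hh(\phi^\circ)\big)+\big(\chi\wt\phi-\wt\sigma,A(\hh(\phi^\circ)e)\big)+\big(\wt G,\hh(\phi^\circ)e\big)
\]
are equicontinuous. This proves the claim. Consequently,
\[
Z(t_*)-2Z(t_*-\delta)+Z(t_*-2\delta)=o(\delta)\quad\text{uniformly in }u\in\Uad .
\]
Fix $\alpha>0$ with $\norm{\alpha\rho_\delta}_\cT\le\eps$ for all $\delta\le1$. If $\wt\phi=\alpha\rho_\delta$ on $[t_*-2\delta,t_*]$, then \eqref{eq:Z} gives $Z(t_*)=\alpha\delta$ and $Z(t_*-\delta)=Z(t_*-2\delta)=0$. This is impossible for small $\delta$.

\smallskip\noindent\textbf{Proof of (ii).} For $\lambda_D=0$ we have $\norm{\wt G}_{V^*}\le C(\norm{\wt\sigma}_H+\norm{\wt\phi}_H)$, since $\sigma^\circ\in L^\infty(0,T;V)$. Testing $\cD\wt\sigma=\chi A\wt\phi+\wt G$ by $(1+A)^{-1}\wt\sigma$ gives $\norm{\wt\sigma}_{L^\infty(0,T;V^*)}\le C\norm{\wt\phi}_{L^2(Q)}$. Hence $|Z(t_*)|\le C\norm{\wt\phi}_{L^2(Q)}$.

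Let $u$ be optimal for the target $\phi^\circ+\alpha\rho_\delta$. Comparison with $u^\circ$ shows that $\norm{\wt\phi}_{L^2(Q)}\le2\norm{\alpha\rho_\delta}_{L^2(Q)}$. If $\phi=\phi_Q$ on a nondegenerate interval containing $t_*$, then \eqref{eq:Z} yields $|\alpha|\delta=|Z(t_*)|\le C|\alpha|\delta^{5/2}$, with $C$ independent of $\alpha$ and $\delta$. It suffices to take $\rho=\rho_\delta$ with $C\delta^{3/2}<1$.
\end{proof}

Part (ii) shows that, for $\lambda_D=0$, the obstruction persists if $\cT$ is replaced by any $C^k$ topology. The two theorems combine as follows.

\begin{cor}\label{cor:limit}
Let $b=0$, and let $\mathsf T(\eps)$ be the supremum of $T^*(u)$ over all data in $\mathcal N_\eps$ and all corresponding optimal controls. Then $\mathsf T(\eps)\ge\tres$ for every $\eps>0$. If $\lambda_D=0$ or $\cR=\emptyset$, then
\[
\lim_{\eps\searrow0}\mathsf T(\eps)=\tres .
\]
\end{cor}

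\begin{proof}
If $\tres>0$, apply Theorem~\ref{thm:obstruction}(i) with $t_*=\tres$ and let $\delta\to0$. If $\tres<T$, apply Theorem~\ref{thm:arrival} with $t_0$ arbitrarily close to $\tres$.
\end{proof}

\section{Long treatments and arbitrary initial data}\label{sec:global}

For stationary targets we can remove the smallness assumption. In this section the horizon $T$ varies, and we add the following hypothesis.
\begin{enumerate}
\item[(H6)] The functions $\sigma_B,u_{\min},u_{\max},u^\circ,y^\circ$ do not depend on time, and $\cH_{\phi^\circ}$ is invertible. Moreover, $\lambda_B>0$, $\phi_Q=\phi^\circ$ and $b=0$.
\end{enumerate}
For fixed $y_0$, let $\mathsf J(T)$ be the optimal cost on $(0,T)$. It is nondecreasing in $T$.

\begin{thm}\label{thm:global}
Assume {\rm(H1)--(H6)}. There is $K_\infty$, depending only on $\Omega$, the coefficients and $y^\circ$, with the following property. If $\kappa>K_\infty\lambda_D$, then for every $y_0\in\cV$ exactly one of these alternatives holds:
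\begin{enumerate}[(i)]
\item $\mathsf J(T)\to\infty$ as $T\to\infty$;
\item there is $T_0$ such that $\mathsf J$ is constant on $[T_0,\infty)$ and, for every $T>T_0$, every optimal control gives $\phi=\phi^\circ$ in $\Omega\times[T_0,T]$.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Staying on the target.} Consider a solution of \eqref{eq:zero} on an interval starting at $t'$. By (H6), the constants in \eqref{eq:zeroH} and \eqref{eq:zeroU} do not depend on time. We integrate \eqref{eq:zeroH} and use (F1) and (F2) on $(t-1,t)$. This gives a constant $K_1$, independent of the control bounds, such that
\begin{equation}\label{eq:stay}
\norm{\wt\sigma(t)}_H+\norm{u(t)-u^\circ}_\infty\le K_1\big(\lambda_D+\mathrm e^{-\lambda_B(t-t')}\norm{\wt\sigma(t')}_H\big)\quad\text{for a.e. }t\ge t'+1 .
\end{equation}
Every such solution can be continued for all later times, if the control bounds are ignored. Indeed, inserting \eqref{eq:slave} into \eqref{eq:zero1} gives a semilinear heat equation for $\wt\sigma$. Its nonlinearity is locally Lipschitz from $V$ to $H$ and grows at most linearly in $H$, so it has a global strong solution. Then \eqref{eq:zero2} defines $\theta$ and $u$, and \eqref{eq:stay} remains valid.

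We set $K_\infty=K_1+K_1^2$. We assume that $\mathsf J_\infty=\sup_T\mathsf J(T)$ is finite, and prove (ii).

\smallskip\noindent\textbf{Estimates independent of the horizon.} Let $y$ be an optimal state on $(0,T)$. Call a function \emph{locally bounded} if its norm in $L^2(t,t+1;H)$ is bounded independently of $T$ and of $t\in[0,T-1]$. Since $\mathsf J(T)\le\mathsf J_\infty$, the function $\phi$ is locally bounded.

Suppose that $\cD v+\lambda v=Ag_1+g_2$, where either $\lambda>0$, or $\lambda=0$ and $\overline v=0$. Testing by $(A+\lambda)^{-1}v$ gives
\[
\ddt\big(v,(A+\lambda)^{-1}v\big)+\norm{v}_H^2\le C\big(\norm{g_1}_H^2+\norm{g_2}_H^2\big).
\]
The differentiated quantity is at most $C\norm{v}_H^2$. Thus, for a fixed initial value, $v$ is locally bounded whenever $g_1$ and $g_2$ are. By \eqref{eq:enthalpy}, this applies to $w-\overline w$. It also applies to the solution of
\[
\cD\sigma_1+\lambda_B\sigma_1=\chi A\phi+\lambda_B\sigma_B,\qquad\sigma_1(0)=\sigma(0).
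\]
The remainder $\sigma_2=\sigma-\sigma_1$ solves $\cD\sigma_2+(\lambda_B+c)\sigma_2=-c\sigma_1$, where $c=\lambda_C\hh(\phi)+\lambda_D\kk(\theta)$ is bounded and nonnegative. Testing by $\sigma_2$ shows that $\sigma$ is locally bounded.

It remains to bound the mean enthalpy. Since $\ddt\overline w=\overline u$ is bounded, $\theta-\overline w(t)$ is bounded in $L^2(t,t+1;H)$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\zeta\ge0$, and test \eqref{eq:mass} by $\zeta(\cdot-t)$. We obtain
\[
|\overline w(t)|\int_t^{t+1}\!\!\int_\Omega\zeta(s-t)\,\lambda_E\hh(\phi)\,\mathrm dx\,\mathrm ds\le C .
\]
We have $\lambda_E\hh(\phi^\circ)\not\equiv0$, since otherwise the constants would lie in $\ker\cH_{\phi^\circ}$. Hence the integral is bounded below by a positive constant when $\phi$ is close to $\phi^\circ$ in $L^2(t,t+1;H)$. In that case $y$ is bounded in $L^2(t,t+1;H)^3$, and Lemma~\ref{lem:smooth} applies on $(t,t+1)$. We conclude that there are $\eps_0,C_0>0$, independent of $t$ and $T$, such that
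\begin{equation}\label{eq:good}
\norm{\phi-\phi^\circ}_{L^2(t,t+1;H)}\le\eps_0\quad\Longrightarrow\quad\norm{y(t+1)-y^\circ}_\cV\le C_0 .
\end{equation}

\smallskip\noindent\textbf{A competitor.} Choose $L\ge3$ so large that
\[
K_\infty\varkappa<\kappa,\qquad\text{where }\varkappa=\lambda_D+C_0\mathrm e^{-\lambda_B(L-2)} .
\]
Let $u_n$ be optimal for the horizon $T_n=n(L+1)$, with state $y_n$. Some interval $(s_n-1,s_n+L)\subset(0,T_n)$ contributes at most $\mathsf J_\infty/n$ to the cost. By \eqref{eq:good}, $\norm{y_n(s_n)-y^\circ}_\cV\le C_0$ for large $n$.

Let $v_n$ be optimal for the horizon $L$ and the initial datum $y_n(s_n)$. Its cost is at most that of $u_n$ on $(s_n,s_n+L)$, which tends to zero. By (C), a subsequence of the states of $v_n$ converges to a state $y^\bullet$ with $\phi^\bullet=\phi^\circ$ and $\norm{\sigma^\bullet(0)-\sigma^\circ}_H\le C_0$. By \eqref{eq:stay},
\[
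\norm{\sigma^\bullet-\sigma^\circ}_H+\norm{u^\bullet-u^\circ}_\infty\le K_1\varkappa<\kappa\quad\text{a.e. in }(L-2,L).
\]
Proposition~\ref{prop:core}, with $t_1=L-2$ and $t_0=L-1$, shows that the phase variable of $v_n$ equals $\phi^\circ$ on $[L-1,L]$ for large $n$ in the subsequence.

We continue this state for $t>L$ as a solution of \eqref{eq:zero}. By \eqref{eq:stay} with $t'=L-1$, the continued control differs from $u^\circ$ by at most
\[
K_1\big(\lambda_D+K_1\varkappa+o(1)\big)\le K_\infty\varkappa+o(1)\quad\text{as }n\to\infty .
\]
We fix $n$ so large that this is less than $\kappa$. The continuation is then admissible.

\smallskip\noindent\textbf{Conclusion.} Use $u_n$ up to the time $s_n$, and the continued control $v_n(\cdot-s_n)$ afterwards. This control is admissible on $(0,\infty)$, and its total cost is at most $\mathsf J(T_n)$. With $T_0=T_n$, it follows that $\mathsf J(T)=\mathsf J(T_0)$ for all $T\ge T_0$. Every admissible control incurs a cost of at least $\mathsf J(T_0)$ on $(0,T_0)$. An optimal control for a horizon $T>T_0$ therefore has zero cost on $(T_0,T)$, which proves (ii).
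\end{proof}

\begin{remark}
Alternative (ii) holds as soon as some admissible control on $(0,\infty)$ gives a square-integrable error. For example, if the tumor can be stabilised exponentially within the bounds, then the optimal therapy reaches the target in finite time. Alternative (i) also occurs. If $\hh\equiv1$ and $\lambda_P=0$, then $\ddt\overline\theta=\overline u+\ell\lambda_A+\ell\lambda_E\overline\theta$. For large $|\overline\theta(0)|$, both $|\overline\theta|$ and $|\overline\phi|$ grow exponentially under every admissible control.
\end{remark}

\begin{remark}
We do not know whether the lower bounds on $\kappa$ in Theorems~\ref{thm:arrival} and~\ref{thm:global} are necessary when $\lambda_D>0$. The proofs also use that the heat source acts on all of $\Omega$, as in \cite{CCR26}, and that the temperature is not tracked.
\end{remark}

\end{document}
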